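# Time Horizons of Interacting Independent Cascades on Tree-Like Networks: Competition, Cooperation, and the Constant π²/12

Claude

*Autonomous unpublished manuscript*

**Abstract**—Message passing for two interacting independent cascades is made scalable by ignoring infections after a fixed horizon. We ask how large this horizon must be on locally tree-like networks when every node is, independently, a source of each process with probability at least $\delta$. For a process that is never helped by the other, a horizon of order $1/\delta$ suffices. Suppose instead that one process is never hindered and the other is never helped. If they use disjoint sets of edges, the worst-case horizon is $\exp((\pi^2/12+o(1))/\delta)$. If they merely never cross an edge in opposite directions, it is $\exp(\delta^{-1+o(1)})$. None of these bounds depends on the degrees. If help is mutual, or if opposite crossings are allowed, then for small $\delta$ no finite horizon suffices. With opposite crossings, message passing can also misestimate the spread by a constant fraction of the nodes on bounded-degree networks of arbitrarily large girth.

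**Index Terms**—Independent Cascade, Interacting Contagions, Message Passing, Locality, Metastability, Spread Estimation.

## I. Introduction

One contagion can obstruct another, as rival rumors do, or prepare the ground for it, as hepatitis B does for hepatitis D. Khan, Mu, Moharrami and Subramanian [1] model both effects by two independent-cascade (IC) processes, $A$ and $B$, and derive a belief-propagation (BP) algorithm for them. The scalable version of their algorithm rests on two assumptions: the initial states are independent, and no finite infection time exceeds a cap $T_{max}$. Its cost per iteration grows like $T_{max}^5$.

For a single cascade, the first assumption yields a per-node form of the second. If every node is a source with probability at least $\delta$, an infection after time $H$ requires a long transmission path without sources. This has probability at most $(1-\delta)^{H+1}$. We ask whether this implication survives interaction.

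**Why Help Causes Delay**: The following heuristic suggests that it may not. Let $A$ enter only nodes that already hold $B$, and let $B$ reach the nodes at independent geometric times of mean about $1/\delta$. A cascade leaving a source of $A$ must find $B$ at the first node immediately, at the second within one step, and so on. It gets going with probability $\prod_{k\ge1}(1-(1-\delta)^k)\approx e^{-\pi^2/(6\delta)}$. Failed starts use up nodes, so a region that stays passable for $H$ steps needs about $H$ parallel routes. It then contains about $H^2$ starting points, which suggests $H\approx e^{\pi^2/(12\delta)}$.

### A. Contribution

Let $H^*(\delta,\varepsilon)$ be the smallest horizon after which a node with a tree-like neighborhood acquires $A$ with probability at most $\varepsilon$, uniformly over a class of networks. For fixed $\varepsilon<1/3$ and $\delta\to0$, we prove the following (see Section II for the terms).

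| Interaction | Edges | $H^*$ |
|---|---|---|
| $A$ never helped | arbitrary | $\Theta(1/\delta)$ |
| one-way help | multiplex | $\exp((\pi^2/12+o(1))/\delta)$ |
| one-way help | no counterflow | $\exp(\delta^{-1+o(1)})$ |
| mutual help | multiplex | $\infty$ |
| one-way help | arbitrary | $\infty$ |

a) The first row holds with the same tail bound as for a single cascade (Section III).

b) The second row is our main result. Its upper bound allows arbitrary degrees and edge-dependent transmission probabilities (Section IV).

c) In the last row, running BP longer does not remove the error. We construct networks of arbitrarily large girth that message passing cannot distinguish, and whose expected spreads differ by a fifth of the nodes (Section V).

### B. Related Work

*1) A Single Process:* The closest result is that of Alimohammadi, Borgs, van der Hofstad and Saberi [2]. They show that SIR-type epidemics with a positive density of independent sources are predicted by bounded neighborhoods. The single-cascade argument above is the IC form of their observation. Cocomello and Ramanan [3] describe the limiting dynamics on tree-like graphs, and [4] treats few sources under an expansion hypothesis. These works rely on there being only one process.

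*2) Interacting Processes:* Sun, Saad and Lokhov [5] derive message-passing equations for two interacting SI-type processes, exact on trees over a given time window. Competing and cooperating epidemics on sparse networks are analyzed in [6], [7]. Simulations in [8] show that long loops can cause abrupt cooperative outbreaks from small seeds. To our knowledge, no earlier work bounds the required time window uniformly over networks.

*3) Borrowed Ideas:* The integral $\int_0^\infty-\ln(1-e^{-u})\,du=\pi^2/6$ also governs nucleation in modified bootstrap percolation [9]. Theorem 3 uses redundancy in the manner of von Neumann [10]. The inability of message passing to distinguish covers of a graph goes back to Angluin [11].

### C. Notation

We fix $\delta\in(0,1)$ and put $q=1-\delta$. The letter $I$ denotes one of the processes and $J$ the other. We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$.

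### D. Organization

Section II formulates the problem. Sections III and IV prove the bounds, with two proofs deferred to the appendices. Section V gives the counterexamples. Section VI discusses consequences and limitations, and Section VII concludes.

## II. Problem Formulation

### A. Network and Diffusion Model

The network is a finite graph in which each edge can be used in both directions. Node $x$ has state $X_x^{(t)}\subseteq\{A,B\}$ at time $t$, and acquires $I$ at time $T_x^I\in\{0,1,\dots,\infty\}$. At time $t=T_x^I$ it makes one attempt on each neighbor $y$ that lacks $I$. The attempt succeeds, and $y$ holds $I$ from time $t+1$ on, if
$$U^I_{x\to y}\le\lambda_{x\to y}^{I\to X_y^{(t)}}.$$
The variables $U$ are independent and uniform on $(0,1)$. This has the same law as the model of [1].

### B. Prior on the Initial State

Node $x$ is an *$I$-source* if $T_x^I=0$. We assume the following throughout.

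**Assumption 1.** The events $\{x\text{ is an }I\text{-source}\}$ are independent of each other and of $U$. Each has probability at least $\delta$.

### C. Types of Interaction

Process $I$ is *never helped* if $\lambda^{I\to\{J\}}\le\lambda^{I\to\emptyset}$ on every directed edge. It is *never hindered* if the reverse inequality always holds. *One-way help* means that $A$ is never hindered and $B$ is never helped. *Mutual help* means that neither process is ever hindered.

A directed edge *carries* $I$ if one of its two $I$-probabilities is positive. A network has *no counterflow* if no edge carries $A$ in one direction and $B$ in the other. This holds, for example, if every edge is one-directional. A network is *multiplex* if no edge carries both processes, in whichever directions. Multiplex networks have no counterflow.

In examples, a directed edge is *free* for $I$ if both of its $I$-probabilities equal 1. It is *gated* for $I$ if $\lambda^{I\to\emptyset}=0$ and $\lambda^{I\to\{J\}}=1$. Unspecified transmission probabilities are 0, and unspecified source probabilities are $\delta$.

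### D. The Horizon Problem

Node $v$ is *$R$-tree-like* if the edges with an endpoint at distance less than $R$ from $v$ form a tree. Every node is $R$-tree-like when the girth exceeds $2R$.

For a class of networks, $H^*(\delta,\varepsilon)$ is the least $H$ for which there is an $R$ such that
$$\mathbb P(H<T_v^A<\infty)\le\varepsilon$$
at every $R$-tree-like node of every network in the class.

## III. A Process That Is Never Helped

### A. Boundary Conditions and Levels

Let $v$ be $R$-tree-like. Root its tree at $v$, and let $|x|$ be the depth of $x$. A *boundary condition* prescribes both infection times at each node of depth $R$: zero for a process of which the node is a source, and any value in $\{1,2,\dots,\infty\}$ otherwise. The remaining nodes follow the dynamics. The true process on the tree arises from one such condition.

The *level* of node $x$ at time $t$ is $|x|+t$. A transmission toward the root preserves the level.

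**Claim 1.** *If $|x|+t=j\le R$, then whether $I\in X_x^{(t)}$ is determined by $U$, the sources of depth less than $j$, and the $I$-sources of depth $j$. In particular, it does not depend on the boundary condition.*

*Proof.* Use induction on $t$, the case $t=0$ being trivial. The event is determined by $U$, by $X_x^{(t-1)}$, which has level $j-1$, and by which neighbors acquired $I$ at time $t-1$. The last item concerns only process $I$ at levels at most $j$. ∎

### B. Live Nodes

Let $v=y_0,\dots,y_j$ be a descending path. Call $y_j$ *$I$-live for $v$* if, for every $i<j$,
$$I\notin X_{y_i}^{(j-1-i)}\quad\text{and}\quad U^I_{y_{i+1}\to y_i}\le\lambda_{y_{i+1}\to y_i}^{I\to X_{y_i}^{(j-1-i)}}.$$
Only states of level $j-1$ appear here. Let $\Lambda_j$ be the event that $j\le T_v^I<\infty$ under *some* boundary condition.

**Claim 2.** *Let $I$ be never helped, and let $0\le j\le R$.*

*(i) If a live node of depth $j$ is an $I$-source, then $T_v^I=j$.*

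*(ii) If $j\le T_v^I<\infty$ under some boundary condition, then some live node of depth $j$ has infection time $T_v^I-j$ under that condition.*

*(iii) Conditionally on $U$ and on the $J$-sources,*
$$\mathbb P(\Lambda_j)-\mathbb P(\Lambda_{j+1})=\mathbb P(T_v^I=j)\ge\delta\,\mathbb P(\Lambda_j).\tag{1}$$

*Proof.* (i) By downward induction on $i$, node $y_i$ acquires $I$ exactly at time $j-i$.

(ii) Put $t=T_v^I$ and $y_0=v$, and let $y_{i+1}$ be a neighbor that infected $y_i$. Then $y_i$ has infection time $t-i$, so the path is self-avoiding and $|y_i|=i$. The state of $y_i$ at time $j-1-i$ is contained in its state at time $t-1-i$. At the latter time, $y_i$ lacked $I$ and the attempt from $y_{i+1}$ succeeded. Since $I$ is never helped, $y_j$ is live.

(iii) By Claim 1, $\Lambda_j$ is the disjoint union of $\{T_v^I=j\}$ and $\Lambda_{j+1}$. Also by Claim 1, the set of live nodes of depth $j$ is independent of the $I$-sources of depth $j$. By (ii), this set is nonempty on $\Lambda_j$. Now apply (i). ∎

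Iterating (1) gives our first result.

**Theorem 1.** *If $A$ is never helped and $v$ is $H$-tree-like, then $\mathbb P(H<T_v^A<\infty)\le q^{H+1}$.*

**Remark**: A long path of free edges shows that the bound is sharp. Nothing is assumed about the effect of $A$ on $B$.

## IV. One-Way Help

A helped process is not monotone in its sources. A node that is infected too early makes its only attempts before the helper has arrived, and is useless afterwards. Thus Claim 2(ii) fails for $A$.

**Theorem 2.** *Assume one-way help.*

*(a) Let $w=\lceil\delta^{-1}\ln(2/\delta)\rceil$ and $H\ge1$. If there is no counterflow and $v$ is $(H+w)$-tree-like, then*
$$\mathbb P(H<T_v^A<\infty)\le (2/\delta)^{2w+1}/H.$$

*(b) If the network is multiplex, $H\ge2$, and $v$ is $H$-tree-like, then for an absolute constant $C$,*
$$\mathbb P(H<T_v^A<\infty)\le C\delta^{-7}e^{\pi^2/(6\delta)}\Big(\frac{\ln H}{H}\Big)^2.$$

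*(c) Fix $0<\eta<\pi^2/12$ and put $H=\lfloor e^{(\pi^2/12-\eta)/\delta}\rfloor$. For all small $\delta$, there is a finite multiplex tree with one-way help, and with all source probabilities equal to $\delta$, whose root satisfies $\mathbb P(H<T_v^A<\infty)\ge1/3$.*

Part (c) is proved in Appendix B.

### A. Orienting the Tree

**Claim 3.** *If there is no counterflow, deleting all transmissions directed away from the root changes neither $T_v^A$ nor $T_v^B$, under any boundary condition.*

*Proof.* Let $y$ be a child of $v$. If one direction of the edge carries nothing, deleting $v\to y$ cannot affect $v$. Otherwise both directions carry the same single process $I$. Then $v\to y$ is used only once $v$ holds $I$, and from then on $y$ cannot affect $v$. So we may delete the edges from $v$ to its children, and then repeat the argument in the subtree of each child. ∎

From now on, in this section and in Appendix A, all edges point toward the root and we condition on $U$. Disjoint subtrees are then independent, and Claim 2 applies to $B$ in each subtree. Put
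$$a(x)=|x|+T_x^A,\qquad b(x)=|x|+T_x^B.$$
Given $U$, each edge acts for $A$ as a free edge ($U\le\lambda^{A\to\emptyset}$), a gated edge ($\lambda^{A\to\emptyset}<U\le\lambda^{A\to\{B\}}$), or a closed edge. A gated attempt from $y$ on a parent $x$ that lacks $A$ succeeds if and only if $b(x)<a(y)$.

### B. Proof of Theorem 2(a)

Take $R=H+w$ and fix $1\le j\le H$. Let $\mathcal G$ be generated by the sources of depth at most $j-2$ and the $A$-sources of depth $j-1$.

A *plan* consists of a descending path $v=x_0,\dots,x_j$ without closed edges and a set $S$ of nodes of depth $j-1$. For each $i<j$, we require the following:

- $a(x_i)\ge j$;
- if $x_{i+1}\to x_i$ is gated, then either $b(x_i)\le j-2$ or some $u\in S$ is $B$-live for $x_i$.

By Claim 1, the set of plans is $\mathcal G$-measurable. If all nodes of $S$ are $B$-sources and $x_j$ is an $A$-source, then $T_v^A=j$, because Claim 2(i) opens every gate in time.

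For $u$ of depth $j-1$, let $E_u$ be the event that $w\le T_u^B<\infty$ under some boundary condition. Given $\mathcal G$, these events are independent, and (1) gives $\mathbb P(E_u\mid\mathcal G)\le q^w\le\delta/2$. Let $F_j$ be the event that, for some plan, $E_u$ holds for all but at most $2w$ nodes $u\in S$.

The $B$-source indicator of $u$ can be coupled to dominate $\max(\xi'_u,\xi''_u)$, where all the $\xi'$ and $\xi''$ are independent Bernoulli$(\delta/2)$ variables. The event $F_j$ is increasing in the indicators of the $E_u$. Hence, with conditional probability at least $\mathbb P(F_j\mid\mathcal G)$, some plan has $\xi'_u=1$ for all but at most $2w$ nodes of $S$. Use $\xi''$ for the remaining nodes, and require $x_j$ to be an $A$-source. This gives
$$\mathbb P(T_v^A=j)\ge\delta(\delta/2)^{2w}\,\mathbb P(F_j).\tag{2}$$

Now suppose that $H<T_v^A<\infty$ under some boundary condition. Trace the infection back along $v=x_0,\dots,x_H$. Call $i<H$ a gate if $x_{i+1}\to x_i$ is gated. Every gate has $b(x_i)<\infty$.

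For each gate $i<j$ with $b(x_i)\ge j-1$, Claim 2(ii) provides a node $u_i$ of depth $j-1$ that is $B$-live for $x_i$ and has $b(u_i)=b(x_i)$. These nodes, together with $x_0,\dots,x_j$, form a plan. Moreover, $E_{u_i}$ holds unless $b(x_i)<j-1+w$. Hence $F_j$ holds whenever
$$N_j:=\#\{\text{gates } i:\ j-1\le b(x_i)<j-1+w\}\le2w.$$
Since $\sum_jN_j\le Hw$, at least $H/2$ of the events $F_j$ occur. Summing (2) over $j$, we obtain
$$\tfrac H2\,\mathbb P(H<T_v^A<\infty)\le\sum_j\mathbb P(F_j)\le\delta^{-1}(2/\delta)^{2w}.\qquad∎$$

### C. Proof of Theorem 2(b)

Take $R=H$. Call $x$ *early* if $a(x)\le H$. By Claim 1, this event and the value of $a(x)$ on it do not depend on the boundary condition. Call $x$ *late* if $H<a(x)<\infty$ under some boundary condition. For nonnegative nondecreasing $f$ on $\{0,\dots,H\}$, put
$$\ell_x=\mathbb P(x\text{ is late}),\qquad V_x(f)=\mathbb E[f(a(x));\,x\text{ is early}].$$

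We show that late mass forces much more early mass. Fix $M\ge1$, and set
$$\theta=\frac{\delta^2}4,\quad c_0=\frac{\delta^3}{32},\quad h(k)=\max\{0,1-e^{-\delta k}\},\quad\psi(\ell)=\ell+\frac{\ell^2}4.$$
A pair $(K,\Gamma)$ may take two values: $(M,1)$, called *thin*, and $(1,e^{\delta/(5M)})$, called *fat*. Define $\Phi_{H+1}=0$ and
$$\Phi_m(f)=\min_{m\le s\le H,\ (K,\Gamma)}\Big\{c_0K\sum_{j=m}^se^{\theta(s-j)}f(j)+\Gamma\,\Phi_{m+1}\big(f\,h(\cdot-s)\big)\Big\}.\tag{3}$$

**Claim 4.** *For every node $x$ and every such $f$, we have $V_x(f)\ge\psi(\ell_x)\,\Phi_{|x|}(f)$.*

The proof is in Appendix A. Informally, $s$ is the last early level at which other children make an attempt on $x$. For $x$ to be late, $B$ must not arrive before level $s$. The sum in (3) counts the early infections that occur when it does. The factor $h$ accounts for early infections from below that find the gate open.

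Choose $M=\delta^4H/(60\ln^2H)$. If $M<e$, then $H=O(\delta^{-5})$, and the bound in (b) exceeds 1 once $C$ is large enough. So assume $M\ge e$.

Unroll (3) from $m=0$ with $f\equiv1$, obtaining minimizers $(s_i,K_i,\Gamma_i)$ for $0\le i\le H$. Let $i(j)=\min\{i:s_i\ge j\}$, which is at most $j$. Since $h$ vanishes on nonpositive integers,
$$\Phi_0(1)=c_0\sum_{j=0}^HW_j\prod_{r<i(j)}h(j-s_r),\qquad W_j=K_{i(j)}\,e^{\theta(s_{i(j)}-j)}\prod_{r<i(j)}\Gamma_r.$$

Suppose that $W_j<M$. Then step $i(j)$ is fat, fewer than $5M\delta^{-1}\ln M$ fat steps precede it, and $0\le s_{i(j)}-j<\theta^{-1}\ln M$. The number of such $j$ is therefore at most
$$(1+5M\delta^{-1}\ln M)(1+4\delta^{-2}\ln M)\le30M\delta^{-3}\ln^2M\le\delta H/2.$$
Furthermore,
$$\sum_{j=0}^H\sum_{r<i(j)}-\ln h(j-s_r)\le(H+1)\sum_{k\ge1}-\ln(1-e^{-\delta k})\le(H+1)\frac{\pi^2}{6\delta}.$$

At least $(1-\delta/2)(H+1)$ indices have $W_j\ge M$. The arithmetic–geometric mean inequality over these indices gives
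$$\Phi_0(1)\ge\frac{c_0MH}2\exp\Big(-\frac{\pi^2}{6\delta(1-\delta/2)}\Big)\ge\frac{c_0MH}2\,e^{-\pi^2/6}\,e^{-\pi^2/(6\delta)}.$$
Claim 4 gives $\ell_v\Phi_0(1)\le V_v(1)\le1$, and (b) follows. ∎

## V. Networks Without a Horizon

Neither hypothesis of Theorem 2(a), that $B$ is never helped and that there is no counterflow, can be dropped.

### A. Mutual Help

**Theorem 3.** *Let $\delta\le1/100$. For every $m$, there is a multiplex tree with mutual help and maximum degree at most 5 whose root satisfies $\mathbb P(T_v^A=m)\ge1-3\delta$.*

*Proof.* Define rooted trees of type $(m,I)$, with all edges pointing toward the root.

- Type $(0,I)$ is a single node that is surely an $I$-source.
- In type $(1,I)$, the root is surely a $J$-source. It has one child, of type $(0,I)$, on an edge gated for $I$.
- For $m\ge2$, the root has two children of type $(m-1,I)$ on edges gated for $I$, and two children of type $(m-2,J)$ on edges free for $J$.

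At the root of type $(m,I)$, let $y_m=\mathbb P(T^I<m)$ and $z_m=\mathbb P(T^I\ne m)$. Then $y_0=z_0=0$ and $y_1=z_1=\delta$.

Let $m\ge2$. A root that is not an $I$-source is infected before time $m$ only if it receives both an $I$-attempt and the process $J$ by time $m-2$. If it is not infected before time $m$, and one child of each type is on time, it is infected at time $m$. Hence
$$y_m\le\delta+2y_{m-1}(\delta+2y_{m-2}),\qquad z_m\le y_m+z_{m-1}^2+z_{m-2}^2.$$
Induction gives $y_m\le2\delta$ and $z_m\le3\delta$. ∎

### B. Counterflow

By a *message-passing algorithm* we mean a deterministic synchronous algorithm with a prescribed number of rounds. Its messages and node outputs depend only on the local parameters, the incoming messages and the number $n$ of nodes, and they treat neighbors symmetrically. It estimates the spread by summing the node outputs. With parallel updates, an uninformative snapshot and a fixed observation time, the scalable algorithm of [1] is of this kind, for every $T_{max}$, discount factor and iteration count.

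**Theorem 4.** *Let $\delta\le1/100$, and let $H$ and $R$ be given. There are two networks $G_0,G_1$ on the same number $n$ of nodes, with maximum degree 5 and girth exceeding $2R$, in which $A$ is never hindered and $B$ is unaffected by $A$, such that:*

*(a) at least $n/11$ nodes of $G_1$ have $\mathbb P(H<T_v^A<\infty)\ge0.9$;*

*(b) the expected final numbers of $A$-infected nodes differ by at least $n/5$;*

*(c) every message-passing algorithm returns the same estimate on both networks, and so errs by at least $n/10$ on one of them.*

*Proof.* A *cell* is the following tree on 11 nodes.

- Three core nodes $x,y,z$ are joined by edges $x\to y\to z$ gated for $A$, and by edges $z\to y\to x$ free for $B$.
- A leaf that is surely a $B$-source feeds $z$ through an edge free for $B$.
- Each core node is fed, through an edge gated for $A$, by its own leaf that is surely an $A$-source.
- There is a path $u_0\to u_1\to u_2\to u_3\to x$, where $u_0$ is surely an $A$-source. Its first edge, the *fuse*, transmits $A$ with probability $\vartheta>0$ in either state. The next two edges are free for $A$, and the last is gated for $A$.

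Let $D$ be a digraph with all in-degrees and out-degrees equal to 2. Form $G(D)$ by replacing each vertex by a cell, and each arc $c'\to c$ by an edge $z_{c'}\to x_c$ gated for $A$. The girth of $G(D)$ is at least the undirected girth of $D$. The latter can be arbitrarily large: take an Eulerian orientation of a 4-regular graph of large girth [12].

Call a cell *intact* if none of its core nodes is a source of either process. This has probability $q^6\ge0.94$. We use two facts.

*Fact 1: In an intact cell, the core acquires $A$ if and only if $x$ receives an attempt at some time $t\ge3$. For the first such $t$, all three core nodes are infected and $T_z^A=t+3$.* This holds because $B$ reaches $z,y,x$ at times $1,2,3$.

*Fact 2: In any cell, if $3\le T_z^A<\infty$, then $x$ received an attempt at time $T_z^A-3$, and this time is at least 3.* Indeed, $z$ was infected by $y$, and $y$ by $x$. A core node that is a $B$-source holds $A$ by time 1, so neither $z$ nor $y$ is a $B$-source. Thus $T_y^B=2$, which forces $T_x^A\ge2$. So $x$ is not a $B$-source either, and $T_x^B=3$.

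Node $u_3$ can make an attempt at a time $t\ge3$ only if its fuse succeeded. Applying Fact 2 repeatedly, we see that every attempt on a node $x_c$ at a time $t\ge3$ traces back to a successful fuse at most $t$ arcs upstream of $c$.

Fix $D_0$ of girth exceeding $2R$, and put $\vartheta=0.01/\max(|D_0|,2^{H+1})$, where $|D_0|$ is the number of vertices. With probability at least $0.99$, no fuse in $G(D_0)$ succeeds. By Fact 1, each core node of $G(D_0)$ acquires $A$ with probability at most $0.07$.

Call a cell *ignited* if its fuse succeeds and none of $u_1,u_2,u_3$ is an $A$-source. This has positive probability and is independent of intactness. In an infinite binary tree of cells, the intact cluster of the root is infinite with probability $2-q^{-6}>0.935$. In that case it almost surely contains an ignited cell.

Choose $D_1$ of girth exceeding $2R$ and so large that each cell $c$ is, with probability at least $0.93$, the end of a directed path of intact cells whose first cell is ignited. By Fact 1, the core of $c$ is then infected and $T^A_{z_c}\ge6$. Also, $\mathbb P(3\le T^A_{z_c}\le H)\le2^{H+1}\vartheta\le0.01$.

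Let $G_0$ and $G_1$ be equally large disjoint unions of copies of $G(D_0)$ and $G(D_1)$, respectively. The last paragraph proves (a). Non-core nodes have the same infection probabilities in both networks, so the expected spreads differ by at least $(0.93-0.07)\cdot3n/11>n/5$. This proves (b).

Finally, by induction on the rounds, each message depends only on the roles of its endpoints within their cells, and is the same in both networks. This proves (c). ∎

## VI. Discussion

### A. Forward and Backward Inference

By Claim 1, $\mathbb P(T_v^A\le H)$ is determined by the depth-$H$ tree around $v$, on which the BP algorithm of [1] is exact with $T_{max}=2H$. Under the hypotheses of Theorem 1 or Theorem 2(a),(b), summing these values estimates the expected *final* spread within $\varepsilon n$ on every network of sufficiently large girth. The required $H$ and girth depend only on $\delta$ and $\varepsilon$.

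For any snapshot $\mathcal O$, the posterior probability $\mathbb P(H<T_v^A<\infty\mid\mathcal O)$ averages to the prior one. The same theorems therefore bound the expected posterior mass beyond the horizon.

### B. Competition on Arbitrary Topologies

For mutual competition, the tree hypothesis can be traded for an average over the source density.

**Proposition 1.** *Suppose that neither process is ever helped. Let every node be an $A$-source with probability $p$, and keep the $B$-source probabilities fixed. For every finite network, node $v$ and $H\ge0$,*
$$\int_0^1\mathbb P_p(H<T_v^A<\infty)\,dp\le\frac1{H+1}.$$

*Proof.* Adding an $A$-source can only enlarge the set of nodes holding $A$ at each time, and shrink the set holding $B$. This follows by induction on time, because an attempt that is made no later, on a target no more likely to hold the rival, still succeeds.

Suppose that $H<T_v^A<\infty$. The last $H+1$ nodes of an infection chain to $v$ are not $A$-sources. By the same comparison, turning any one of them into an $A$-source gives $T_v^A\le H$. So all of them are pivotal for the increasing event $\{T_v^A\le H\}$. By Russo's formula [13], the derivative of its probability equals the expected number of pivotal nodes. Thus
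$$\frac{d}{dp}\mathbb P_p(T_v^A\le H)\ge(H+1)\,\mathbb P_p(H<T_v^A<\infty).$$
Integrate over $p$. ∎

### C. Limitations

Our bounds are per node. We do not analyze the network-wide conditioning through which [1] enforces its cap.

Outside the multiplex class, Theorem 2 leaves a factor of order $\ln^2(1/\delta)$ in the exponent.

The examples in Section V use direction-dependent probabilities and some sure sources. The case of a helped process with identical parameters on all directed edges remains open.

## VII. Conclusion

On tree-like networks, independent sources justify a short time cap for any process that is never helped. Under one-way help on multiplex networks, the worst-case cap grows to $\exp((\pi^2/12+o(1))/\delta)$. With mutual help or counterflow and small $\delta$, no uniform cap exists. With counterflow, large girth does not even guarantee that message passing is accurate.

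## Appendix A: Proof of Claim 4

We use downward induction on $m=|x|$. Let $p\ge\delta$ be the probability that $x$ is an $A$-source. If $m=H$, then $V_x(f)\ge\delta f(H)$, while $\psi(\ell_x)\Phi_H(f)\le\frac54c_0f(H)$. So let $m<H$.

*1) The recursion at $x$.* Below, "child" means a child whose edge to $x$ is free or gated for $A$. Order the children with the free ones first.

Let $\beta$ be the level at which $x$ would acquire $B$ if it never acquired $A$. Since the network is multiplex, $\beta$ involves neither the subtrees of these children nor the $A$-source indicator of $x$. If $x$ is not an $A$-source, then
$$a(x)=\min\{a(y):\ y\text{ is free, or }y\text{ is gated and }\beta<a(y)\}.$$

Let $g(j)$ be the probability that $j\le\beta<\infty$ under some boundary condition. Apply (1) to $B$ in the subtree of $x$, with $A$ kept out of $x$. This gives
$$\mathbb P(\beta=j)=g(j)-g(j+1)\ge\delta g(j),\qquad m\le j\le H.\tag{A.1}$$
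In particular, $g(j+1)\le qg(j)$.

For each child $y$, let $t_y$ be the largest value of $a(z)$ over early gated children $z\ne y$, with $t_y=m$ if there are none. Put
$$(s_y,g_y)=\begin{cases}(t_y,\ g(t_y))&\text{if }y\text{ is gated},\\(m,\ \mathbb P(\beta\ge t_y))&\text{if }y\text{ is free},\end{cases}$$
except that $g_y=0$ if some free child other than $y$ is early. Here $\mathbb P(\beta\ge t_y)$ is computed with $t_y$ held fixed. The pair $(s_y,g_y)$ is independent of the subtree of $y$.

*2) A lower bound on the early mass.* Let $\alpha_y\ge0$ with $\sum_y\alpha_y\le1$. Condition on the subtrees of the children and on $x$ not being an $A$-source. We claim that the conditional value of $V_x(f)$ is at least
$$\sum_yg_y\Big[\mathbf 1_{\{y\text{ early}\}}\,h(a(y)-s_y)f(a(y))+\theta\alpha_y\sum_{j=m+1}^{s_y}e^{\theta(s_y-j)}f(j)\Big].\tag{A.2}$$

If two free children are early, (A.2) vanishes. If exactly one free child $y$ is early, (A.2) is at most $\mathbb P(\beta\ge t_y)f(a(y))$. The claim then holds because $a(x)=a(y)$ on $\{\beta\ge t_y\}$.

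Otherwise only gated children contribute. Let $s\ge s'$ be the two largest values of $a$ among early gated children, counted with multiplicity and padded with $m$.

For $m<j\le s'$, the terms with index $j$ in the inner sums total at most $\theta g(j)f(j)$, since $qe^\theta\le1$. By (A.1), this is at most $\mathbb P(\beta=j-1)f(j)$. On $\{\beta=j-1\}$ we have $j\le a(x)\le s'$. Since $f$ is nondecreasing, the event $\{\beta<s'\}$ accounts for all these terms.

Put $k=s-s'$. The remaining terms total at most
$$f(s)\big[g(s')h(k)+\theta ke^{\theta k}g(s)\big].$$
Since $q\le e^{-\delta-\delta^2/2}$, we have
$$g(s)(1+\theta ke^{\theta k})\le g(s')\,q^ke^{2\theta k}\le g(s')e^{-\delta k}.$$
So the bracket is at most $g(s')-g(s)=\mathbb P(s'\le\beta<s)$. On this event $a(x)=s$, which proves the claim.

If $x$ is an $A$-source, then $a(x)=m$, which contributes $pf(m)\ge\theta f(m)$. As $g_ye^{\theta(s_y-m)}\le1$, this supplies a term $j=m$ in the inner sums. Taking expectations,
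$$V_x(f)\ge(1-p)\sum_y\mathbb E\Big[g_y\Big(V_y\big(f\,h(\cdot-s_y)\big)+\theta\alpha_y\sum_{j=m}^{s_y}e^{\theta(s_y-j)}f(j)\Big)\Big].\tag{A.3}$$

*3) An upper bound on the late mass.* Suppose that $x$ is late. Then $x$ is not an $A$-source, no free child is early, and some child is late. Let $y$ be the first late child. Necessarily $\beta\ge t_y$. If $y$ is gated, then no free child is late, so $\beta$ must also be finite under some boundary condition. Hence
$$\ell_x\le(1-p)\sum_y\ell_y\,\mathbb E[g_y;\text{ no child }z<y\text{ is late}].$$

As a function of the subtree of $z\ne y$, the variable $g_y$ takes its maximum whenever $z$ is not early, and in particular whenever $z$ is late. Requiring that $z$ is not late therefore multiplies the expectation by at most $1-\ell_z$. With $d_y=\prod_{z<y}(1-\ell_z)$, we get
$$\ell_x\le\sum_yr_y,\qquad r_y=(1-p)\,\ell_yd_y\,\mathbb E[g_y].$$
Note that $r_y\le q\ell_y$ and $\sum_{z<y}r_z\le1-d_y$. Therefore
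$$\psi(\ell_x)\le\sum_yr_y\Big(1+\frac12\sum_{z<y}r_z+\frac{r_y}4\Big)\le\sum_yr_y\,\frac{3-d_y}2\Big(1+\frac{q\ell_y}4\Big).$$

For $d,\ell\in[0,1]$, we have $d(3-d)/2\le\sqrt d$ and $\ell(1+q\ell/4)\le\psi(\ell)e^{-\delta\ell/5}$. Also $\sqrt{d_y}\le\exp(-\frac12\sum_{z<y}\ell_z)$. Writing $L_y=\sum_{z\le y}\ell_z$ and $\omega_y=\psi(\ell_y)e^{-\delta L_y/5}$, we conclude that
$$\psi(\ell_x)\le(1-p)\sum_y\omega_y\,\mathbb E[g_y].\tag{A.4}$$

*4) Combining the bounds.* Let $(K_y,\Gamma_y)$ be thin if $L_y\le1/M$, and fat otherwise. In both cases $\psi(\ell_y)\ge\Gamma_y\omega_y$. Choose $\alpha_y=\delta K_y\omega_y/8$, so that $\theta\alpha_y=c_0K_y\omega_y$.

The thin children contribute at most $5\delta/32$ to $\sum_y\alpha_y$. The fat children contribute at most
$$\frac\delta8\cdot\frac54\int_0^\infty e^{-\delta u/5}\,du=\frac{25}{32}.$$
So $\sum_y\alpha_y\le1$, as required.

The function $f\,h(\cdot-s_y)$ is nonnegative and nondecreasing. By the induction hypothesis and (3), the expression multiplying $g_y$ in (A.3) is at least $\omega_y\Phi_m(f)$. Together with (A.4), this gives $V_x(f)\ge\psi(\ell_x)\Phi_m(f)$. ∎

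## Appendix B: Proof of Theorem 2(c)

We first use a random infinite tree. The root has Poisson$(H/\delta)$ children and every other node has Poisson$(\mu)$ children, with $\mu$ chosen below. Each child-to-parent edge is gated for $A$. Each of these nodes is also fed by its own infinite path of edges free for $B$. Their $B$-times are then independent, with $\mathbb P(T^B\le k)=1-q^{k+1}$. All asymptotics are as $\delta\to0$.

*1) The recursion.* Let $p(k)=\mathbb P(T_x^A=k)$ for a non-root node $x$ of the branching tree. The numbers of attempts on $x$ at times $k=0,1,\dots$ are independent Poisson$(\mu p(k))$ variables. Hence $p(0)=\delta$ and
$$p(k+1)=S(k)\big(1-e^{-\mu p(k)}\big),\qquad S(k)=q(1-q^{k+1})-\sum_{i=1}^kp(i),\tag{B.1}$$
where $S(k)$ is the probability that $x$ has state $\{B\}$ at time $k$. It follows that
$$p(k)\le\delta(\mu q)^kP_k,\qquad P_k=\prod_{i=1}^k(1-q^i)\le k!\,\delta^k.$$

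Put $k_1=\lfloor1/\delta\rfloor$ and $k_0=\lceil\delta^{-2}\rceil$. Stirling's formula and comparison with $\int_0^\infty-\ln(1-e^{-u})\,du$ give, respectively,
$$P_{k_1}\le e^{-(1+o(1))/\delta},\qquad P_{k_0}=e^{-(\pi^2/6+o(1))/\delta}.\tag{B.2}$$

*2) Tuning $\mu$.* For $1\le\mu q\le1+3\delta^2$ and $k\le k_0$, we have $(\mu q)^k\le e^6$. Therefore
$$\sum_{k=1}^{k_0}p(k)\le(1+3\delta^2)\delta^2+e^6\delta(P_2+P_3+k_0P_4)=\delta^2+O(\delta^3).$$
The function $F(\mu)=\mu\big(q-\sum_{k=1}^{k_0}p(k)\big)$ is continuous. It is at most 1 when $\mu q=1$, and at least $1+\delta^2$ when $\mu q=1+3\delta^2$ and $\delta$ is small. Choose $\mu$ in this range with $F(\mu)=1+2/H$.

For $k\ge k_0$, (B.1) gives $p(k+1)\le(1+2/H)p(k)$. Hence, by (B.2),
$$\sum_{k_0<k\le H}p(k)\le e^8HP_{k_0}=o(\delta/H).\tag{B.3}$$

The sequence $p(k)$ is positive and tends to 0. So the ratio $p(k+1)/p(k)$ tends to $\mu(q-\sum_{k\ge1}p(k))$, and this limit is at most 1. Subtracting it from $F(\mu)$ gives $\sum_{k>k_0}p(k)\ge2/(\mu H)$. With (B.3), we obtain $\sum_{k>H}p(k)\ge1/H$ for small $\delta$.

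*3) The root.* The number of attempts on the root after time $H$ is Poisson with mean at least $1/\delta$. By (B.2) and (B.3), and because $\pi^2/12<1$, the expected number of attempts at times in $[k_1,H]$ is at most
$$(H/\delta)\,e^6k_0P_{k_1}+o(1)=o(1).$$
With probability $q(q^{k_1}-q^{H+1})\to1/e$, the root is not an $A$-source and $k_1\le T_v^B\le H$. On this event, all attempts before time $k_1$ fail, and an attempt after time $H$ finds $B$ present. Therefore
$$\mathbb P(H<T_v^A<\infty)\ge1/e-o(1)>1/3.$$

Finally, choose $H'$ with $\mathbb P(H<T_v^A\le H')\ge1/3$. This event depends only on the ball of radius $H'$ around the root, which is almost surely finite. Some realization of that ball is the required tree. ∎
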